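# SHALLOW RELU PRIOR NETWORKS NEED NEAR-QUADRATIC WIDTH TO BE STRICTLY CONSERVATIVE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Fitting a predictor to a random prior network gives an uncertainty estimate that never sees the labels. Ciosek et al. (2020) proved that its expectation dominates the Bayesian posterior variance on average over labels, and for all labels when the prior is a Gaussian process, as it is at infinite width. We determine the exponent of the width that the second guarantee needs. Our priors are single-output ReLU networks with one hidden layer, Gaussian weights, no biases and a fixed positive level of Gaussian label noise.

Take $N$ training points and any width $W$ between a large constant multiple of $N$ and $N^{2-\varepsilon}$. We construct inputs in the unit ball of $\mathbb R^{N+1}$ and labels $\pm1$ for which a test point of prior variance $1$ has posterior variance $\Omega(N^{5/3}W^{-2/3})$. Every bounded predictor is then overconfident by a factor $\Omega(N^{1/3})$. Conversely, if $W\gg N^2\log N$, every predictor is conservative in expectation up to a factor $1+o(1)$, for all inputs in the unit ball of any dimension and all labels in $[-1,1]$.

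## 1 INTRODUCTION

Random priors are a simple source of uncertainty estimates (Osband et al., 2018; Burda et al., 2018). One draws a network at random, trains a predictor to imitate it on the training inputs, and reports the squared error at a test point. The actual labels play no part.

Ciosek et al. (2020) justified this in two steps. For any prior with finite variances, the expected error is at least the posterior variance averaged over labels drawn from that prior. They call this *amortized conservatism*. The posterior variance of a Gaussian process (GP) does not depend on the labels, so for a GP the average can be removed, giving *strict conservatism*. They apply the second step to networks on the grounds that wide networks are close to GPs.

The second step matters because real labels are not drawn from the prior. It also raises a quantitative question: how wide must the prior be before a label-free estimate is safe for all bounded labels? One might expect a width well above the sample size to suffice. We show that the answer is quadratic instead, and that the failure at smaller widths is polynomially large.

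**Contributions** For one-hidden-layer ReLU priors with Gaussian label noise, we prove the following.

- For $C_\star N\le W\le N^{2-\varepsilon}$, binary labels on suitably chosen inputs in dimension $N+1$ raise the variance at some test point from $1$ to $\Omega(N^{5/3}W^{-2/3})$ (Proposition 1). This order is optimal when $W/N$ is a large constant (Proposition 2).
- For $W\gg N^2\log N$, the posterior variance is within a factor $1+o(1)$ of the GP's, uniformly over bounded inputs and labels in every dimension (Proposition 3). Strict conservatism then holds up to the same factor.

The exponent two therefore cannot be improved in either statement.

## 2 PRELIMINARIES

The prior network of width $W$ is

$$f(x)=\sqrt{\tfrac2W}\sum_{j=1}^W a_j\,(w_j\cdot x)_+,\qquad a_j\sim\mathcal N(0,1),\quad w_j\sim\mathcal N(0,I_K),\tag{1}$$

with all weights independent. The prior variance is $\mathrm E f(x)^2=\|x\|^2$. The training inputs $X=(x_1,\dots,x_N)$, $N\ge2$, and the test point $x_\star$ lie in the unit ball of $\mathbb R^K$. Labels are modelled as $Y_i=f(x_i)+\sigma_A\epsilon_i$, with independent standard normal $\epsilon_i$ and fixed $\sigma_A>0$.

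A predictor $h_{XY}$ is any measurable function of $X$, $Y$ and independent randomness. We compare three quantities:

- the expected uncertainty estimate $\tilde\sigma_\mu^2(x_\star)=\mathrm E\,(f(x_\star)-h_{XY}(x_\star))^2$;
- the network's posterior variance $\sigma^2_{Xy}(x_\star)=\operatorname{Var}(f(x_\star)\mid Y=y)$;
- the posterior variance $\sigma_X^2(x_\star)$ of the centered GP with the same covariance as $f$, which is the limit of $f$ as $W\to\infty$.

Fresh noise at the test point would add $\sigma_A^2$ to all three, so we omit it.

Amortized conservatism is the inequality $\tilde\sigma_\mu^2\ge\mathrm E_Y\sigma^2_{XY}$. By strict conservatism we mean $\tilde\sigma_\mu^2\ge\sigma^2_{Xy}$ for every $y\in[-1,1]^N$. For a GP prior this is the definition of Ciosek et al. (2020). At finite width their definition could also be read as $\tilde\sigma_\mu^2\ge\sigma_X^2$, and Lemma 1 covers that reading.

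Throughout, $Z$ is standard normal and $\gamma$ is the standard Gaussian measure. Positive constants $c,C$ may change from line to line. They depend only on $\sigma_A$ and, in the lower bound, on $\varepsilon$.

## 3 A DATASET THAT INFLATES THE POSTERIOR VARIANCE

**Intuition** We use labels that oscillate rapidly along one input coordinate. A typical hidden unit is almost uncorrelated with this pattern. A unit with very large weights has a kink sharp enough to detect it.

By homogeneity, the prior cost of such a unit and its first-order gain in log-likelihood are both asymptotically linear in the product of its two weights. When $W$ is well below $N^2$, we can space the inputs so that these terms cancel. The remaining cost is concave. The posterior then favors either no large unit or a very large one, and at the right spacing it is undecided between the two. The two explanations leave slightly different residuals on all $N$ training points, and a suitable test point adds these differences up.

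**Labels** Fix $\varepsilon\in(0,1)$, put $k=\lceil4/\varepsilon\rceil+2$, and suppose for now that $4^k$ divides $N$. Give each index $i$ a level $g_i\in\{-k,\dots,k\}$, using level $g$ exactly $N4^{-k}\binom{2k}{k+g}$ times. Set

$$y_i=(-1)^{g_i+1}.$$

**Inputs** The inputs depend on a tuning parameter $\tau\in[0,1]$. Define

$$\Lambda=\frac N{\sqrt W},\quad \kappa=\frac1{2+2\sigma_A^2},\quad \zeta=\frac1\pi\int_0^\infty\frac{\sin^{2k}(\omega/2)}{\omega^2}\,d\omega,\quad \eta=\frac{1+\tau}{\kappa\zeta\Lambda}.$$

Let $v(u)=\operatorname{Var}\,(u+Z)_+\le1$ and $\bar v_i=\mathrm E\,v(\eta g_iZ)$. The equation $\lambda=\kappa(\sigma_A^2+\bar v_i\lambda^2)$ has exactly one root $\lambda_i$ in $(0,1)$. This root is at least $\kappa\sigma_A^2$ and is continuous in $\tau$. With $e_0,\dots,e_N$ the standard basis of $\mathbb R^{N+1}$, set

$$x_i=\frac{\lambda_i}{\sqrt2}\,(\eta g_i\,e_0+e_i).\tag{2}$$

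These points lie in the unit ball once $\Lambda$ is large.

## 4 THEORETICAL RESULTS

All statements concern the model of Section 2. Proofs are in the appendices.

### 4.1 STRICT CONSERVATISM FAILS BELOW QUADRATIC WIDTH

**Proposition 1 (Variance Inflation).** *For every $\varepsilon\in(0,1)$ and $\sigma_A>0$ there are $c,C_\star>0$ with the following property. If $C_\star N\le W\le N^{2-\varepsilon}$, there are inputs $X$ in the unit ball of $\mathbb R^{N+1}$, labels $y\in\{-1,1\}^N$ and a unit vector $x_\star$ such that*

$$\sigma^2_{Xy}(x_\star)\ \ge\ c\,N\Big(\frac NW\Big)^{2/3}\ \ge\ c\,N^{1/3}.$$

Any predictor that does at least as well as predicting zero has $\tilde\sigma_\mu^2(x_\star)\le1$. The safety margin of Ciosek et al. (2020) does not close this gap. They report $\hat\sigma^2=\max(0,\hat\sigma^2_\mu+\beta\hat v_\sigma-\sigma_A^2)$, where $\beta\ge0$, and $\hat\sigma_\mu^2$ and $\hat v_\sigma$ are the empirical mean and standard deviation of $B$ independent squared errors.

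**Corollary 1.** *On the instance of Proposition 1, for every predictor with values in $[-U,U]$ and every $B$,*

$$\mathrm E\,\hat\sigma^2(x_\star)\le C(1+\beta)(1+U)^2\,N^{-1/3}\,\sigma^2_{Xy}(x_\star).$$

When $W/N$ is a large constant, Proposition 1 gives variance of order $N$. No dataset does worse.

**Proposition 2.** *If $W\ge N$, then $\sigma^2_{Xy}(x_\star)\le CN$ for all $X,x_\star$ in the unit ball and all $y\in[-1,1]^N$.*

### 4.2 STRICT CONSERVATISM IS RECOVERED ABOVE QUADRATIC WIDTH

For the average over labels, near-linear width suffices.

**Lemma 1.** *For all $X,x_\star$ in the unit ball and every predictor,*

$$\tilde\sigma_\mu^2(x_\star)\ \ge\ \mathrm E_Y\sigma_{XY}^2(x_\star)\ \ge\ \Big(1-C\,\frac{N\log N}W\Big)\sigma_X^2(x_\star).$$

Uniformity over labels costs one more factor of $N$.

**Proposition 3 (Uniform Variance Bound).** *There is $C=C(\sigma_A)$ such that, if $W\ge CN^2\log N$, then in every dimension, for all $X,x_\star$ in the unit ball and all $y\in[-1,1]^N$,*

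$$\big|\sigma_{Xy}^2(x_\star)-\sigma_X^2(x_\star)\big|\le C\,\frac{N^2\log N}W\,\sigma_X^2(x_\star).$$

The error is relative, and nothing is assumed about the spectrum of the kernel matrix. Combining the last two results gives the converse to Proposition 1.

**Corollary 2 (Strict Conservatism at Finite Width).** *If $W\ge CN^2\log N$, then for all $X,x_\star$ in the unit ball and every predictor,*

$$\sup_{y\in[-1,1]^N}\sigma_{Xy}^2(x_\star)\le\Big(1+C\,\frac{N^2\log N}W\Big)\tilde\sigma_\mu^2(x_\star).$$

## 5 PRACTICAL CONCLUSIONS FROM THE THEORY

**Choice of Reference Posterior** For $N\log N\ll W\le N^{2-\varepsilon}$, random priors are conservative up to a factor $1+o(1)$ relative to the limiting GP. Relative to the finite network that was actually sampled, they can be polynomially overconfident. A claim of safety should say which posterior is meant.

**Other Label-Free Estimates** Proposition 1 concerns the posterior itself, so changing the estimator does not help. Any strictly conservative estimate that ignores the labels must report $\Omega(N^{1/3})$ times the prior variance on our inputs, whichever labels were observed.

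**Scope** The example is a worst case. Its dimension grows with $N$, its spacing is tuned, and its test point is chosen adversarially. Labels drawn from the prior exceed the expected estimate by a factor $u$ with probability at most $1/u$, by Markov's inequality. We do not treat deeper priors or several outputs.

## 6 PRIOR WORK

**Random Priors** Both notions of conservatism come from Ciosek et al. (2020). Their Proposition 1 assumes an exact GP and is not contradicted here. Our results delimit its application to networks. Zanger et al. (2026) relate random network distillation to ensembles and Bayesian inference at infinite width.

**Posteriors of Wide Networks** For a fixed dataset, Hron et al. (2020; 2022) prove convergence of the posterior as the width grows, and Trevisan (2023) gives rates. Tiwary et al. (2026) prove log-Sobolev inequalities for such posteriors, with sufficient widths of order $N^2$ and $N^3$ in shallow models. Lemma 1 is an elementary random-features estimate in the spirit of Bach (2017).

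The proof of Proposition 3 starts from the marginal posterior of the hidden weights, as in Hron et al. (2022). It compares this posterior with a self-consistent product measure of the kind used in mean-field theories (Seroussi et al., 2023).

**Condensation of Hidden Units** Statistical physics predicts first-order transitions in network posteriors (Rubin et al., 2024) and the emergence of a few very large ReLU units (van Meegen & Sompolinsky, 2025; Rubin et al., 2025). The closest work is *Two-Fluid Kernel Renormalization* (2026), which predicts first-order condensation of single units at width proportional to the sample size and checks it by simulation.

The mechanism is therefore not our discovery. Our contribution is a rigorous instance at widths up to $N^{2-\varepsilon}$, its conversion into a polynomially large predictive variance, and an upper bound with the same width exponent. We know of no earlier proof of these statements.

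**Borrowed Ideas** The competition between a concave and a quadratic cost is familiar from subexponential large deviations (Nagaev, 1969) and droplet formation (Biskup et al., 2002). That one ReLU unit can detect what random features miss underlies the work of Yehudai & Shamir (2019).

## 7 CONCLUSIONS

For one-hidden-layer ReLU priors with Gaussian noise, width near $N$ makes the posterior variance match the GP's on average over labels. Making it match for all bounded inputs and labels takes width $N^{2+o(1)}$, and so does approximate strict conservatism. We leave open the exact worst-case variance for $N\ll W\ll N^2$ and the subpolynomial factors in the threshold.

# APPENDICES

## APPENDIX A PROOFS RELATING TO THE LOWER BOUND

Inputs at the origin carry no information about $f$. We may therefore round $N$ down to a multiple of $4^k$ and assume $C_\star N\le W\le4N^{2-\varepsilon}$. Then

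$$\tfrac12N^{\varepsilon/2}\le\Lambda\le\sqrt N,\qquad\eta\asymp1/\Lambda.$$

The constant $C_\star$ is chosen last, and enlarging it makes both $W/N$ and $N$ as large as needed. All other constants are independent of $C_\star$ and $\tau$.

### APPENDIX A.1 REDUCTION TO TWO WEIGHTS PER UNIT

Write $w_j=(b_j,z_{1j},\dots,z_{Nj})$, $\theta=(a_j,b_j)_{j\le W}$ and $r_j^2=a_j^2+b_j^2$. Put

$$F_i=\frac1{\sqrt W}\sum_ja_j(\eta g_ib_j+z_{ij})_+,\qquad L_i=\frac1{\sqrt W}\sum_ja_jz_{ij}.$$

Given $\theta$, the pairs $(L_i,F_i)$ are independent. With $\psi(u)=\mathrm E(u+Z)_+$, the conditional mean of $F_i$ is

$$m_i=W^{-1/2}\textstyle\sum_ja_j\psi(\eta g_ib_j),$$

which depends on $i$ only through $g_i$.

Set $\sigma_i=\sigma_A/\lambda_i$ and $s_i^2=\sigma_i^2+\bar v_i$. Both are of order one. Since $f(x_i)=\lambda_iF_i$, observing $Y_i=y_i$ means observing

$$F_i+\sigma_i\epsilon_i=y_i',\qquad y_i':=y_i/\lambda_i=\kappa y_is_i^2.\tag{3}$$

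The last equality is the equation defining $\lambda_i$. Let $n_v$ be the density of $\mathcal N(0,v)$. The posterior of $\theta$ is $\Pi_\tau\propto e^{\ell}\gamma$, where

$$\ell=\sum_i\log\frac{p_i}{n_{s_i^2}(y_i')},\qquad p_i=\mathrm E\big[n_{\sigma_i^2}(y_i'-F_i)\mid\theta\big].$$

Define

$$\Psi(u)=\frac1N\sum_iy_i\psi(g_iu),\qquad\Gamma(b)=\frac{\Psi(\eta b)}{\zeta\eta},\qquad S=\sum_ja_j\Gamma(b_j).$$

The choice of $\eta$ gives

$$\kappa\sum_iy_im_i=(1+\tau)S.\tag{4}$$

**Lemma 2.** *We have $\Gamma\ge0$ and $|b|-\Gamma(b)\asymp\min(|b|,\Lambda)$. With $r^2=a^2+b^2$, there is $c_1>0$ such that*

$$a\Gamma(b)-\tfrac12r^2\le-3c_1\min(r^2,\Lambda r)\quad\text{for all }a,b,\tag{5}$$

$$|a\Gamma(b)|\le1/W\quad\text{if }r\le\sqrt\Lambda.\tag{6}$$

*Proof.* From $|u|=\frac2\pi\int_0^\infty(1-\cos\omega u)\,\omega^{-2}d\omega$ we get

$$\psi(u)=\frac u2+\frac1\pi\int_0^\infty\frac{1-e^{-\omega^2/2}\cos\omega u}{\omega^2}\,d\omega.$$

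The binomial theorem gives $\frac1N\sum_iy_i\cos(\omega g_i)=-\sin^{2k}(\omega/2)$. Also $\sum_iy_i=\sum_iy_ig_i=0$. Hence

$$\Psi(u)=\frac1\pi\int_0^\infty\sin^{2k}\!\Big(\frac{\omega u}2\Big)\frac{e^{-\omega^2/2}}{\omega^2}d\omega,\qquad \zeta|u|-\Psi(u)=\frac1\pi\int_0^\infty\sin^{2k}\!\Big(\frac{\omega u}2\Big)\frac{1-e^{-\omega^2/2}}{\omega^2}d\omega.$$

The first formula gives $0\le\Psi(u)\le Cu^{2k}$. The second function is continuous and positive for $u\ne0$, and it is asymptotic to $\zeta|u|$ at zero. By the Riemann–Lebesgue lemma it has a finite positive limit at infinity. It is therefore of order $\min(|u|,1)$, and rescaling proves the first claim.

For (5), use

$$\tfrac12r^2-a\Gamma(b)\ge\tfrac12(|a|-|b|)^2+|a|\,(|b|-\Gamma(b)).$$

If $|a|$ and $|b|$ are within a factor two, the last term is at least $c\min(r^2,\Lambda r)$. Otherwise the first term on the right is at least $cr^2$.

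For (6), we have $|a\Gamma(b)|\le C|a|\Lambda^{1-2k}b^{2k}\le C\Lambda^{3/2-k}\le1/W$ by the choice of $k$. □

We next measure how far the $F_i$ are from Gaussians of fixed variance. Let $\Phi$ be the normal distribution function. Let $\mathcal X$ be the finite family consisting of $\min(|a|^3W^{-3/2},a^2/W)$ and the functions

$$\pm\frac{a^2G(b)-\mathrm EG(Z)}W,\qquad G\in\{1,\ v(\eta g\,\cdot),\ \Phi(\eta g\,\cdot):g=-k,\dots,k\}.$$

Put $D=\max_{\chi\in\mathcal X}\sum_j\chi(a_j,b_j)\ge0$. Each $\chi$ satisfies $|\chi|\le(1+a^2)/W$ and $\mathrm E_\gamma\chi\le2W^{-3/2}$. The inequality $e^u\le1+u+u^2e^{|u|}$ then gives

$$\mathrm E_\gamma e^{q\chi}\le e^{Cq^2/W^2}\qquad\text{for }\sqrt W\le q\le W/4.\tag{7}$$

**Lemma 3.** *For a sufficiently large constant $C_0\ge1$, the set*

$$\mathcal G=\big\{\max_jr_j\le C_0\sqrt N,\quad D\le C_0\sqrt{N/W},\quad\max_i|m_i|\le C_0\big\}$$

*satisfies $\Pi_\tau(\mathcal G^c)\le e^{-N}$.*

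*Proof.* Since $p_i\le C$, we have $\ell\le CN$. Jensen's inequality and $\mathrm EF_i^2\le1$ give $\int e^\ell d\gamma\ge e^{-CN}$. Hence $\Pi_\tau\le e^{CN}\gamma$.

Under $\gamma$, the first condition fails with probability at most $We^{-C_0^2N/2}$. By (7) with $q=\sqrt{NW}$, the second fails with probability at most $e^{(C-C_0)N}$.

If the second condition holds, then $D\le1$, so $F_i$ is a $\sqrt2$-Lipschitz function of $(z_{ij})_j$. Gaussian concentration gives $\mathrm E[e^{\pm(F_i-m_i)}\mid\theta]\le e$. Since $n_{\sigma_i^2}(y_i'-u)\le Ce^{-|u|}$, it follows that $p_i\le Ce^{-|m_i|}$. If the third condition fails, it fails for a whole level, which has at least $4^{-k}N$ indices. Then $\ell\le(C-4^{-k}C_0)N$.

None of the constants $C$ here depends on $C_0$, so a large $C_0$ proves the lemma. □

**Lemma 4.** *On $\mathcal G$, for some constant $C_1\ge1$,*

$$\Big|\ell-(1+\tau)S+\sum_i\frac{m_i^2}{2s_i^2}\Big|\le C_1ND,\qquad\Big|\mathrm E[L_i\mid\theta,Y=y]-\frac{y_i'-m_i}{2s_i^2}\Big|\le C_1D.$$

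*Proof.* Fix $\theta\in\mathcal G$, so that $|a_j|\le\sqrt W$ and $\sum_ja_j^2\le2W$. The pair $(L_i,F_i-m_i)$ is a sum of independent centered vectors. The third and fourth absolute moments of the $j$-th are at most $C|a_j|^3W^{-3/2}$.

Following Lindeberg, replace these vectors one at a time by Gaussians with the same covariance. Use the two test functions

$$(l,u)\mapsto n_{\sigma_i^2}(y_i'-m_i-u),\qquad(l,u)\mapsto l\,n_{\sigma_i^2}(y_i'-m_i-u).$$

Their third derivatives are bounded by $C(1+|l|)$, and the first coordinate of each hybrid sum has variance at most $2$. By Taylor's theorem, both expectations change by at most $C\sum_j|a_j|^3W^{-3/2}\le CD$.

The relevant second moments are

$$\operatorname{Var}(F_i\mid\theta)=\tfrac1W\textstyle\sum_ja_j^2v(\eta g_ib_j)=\bar v_i+O(D),$$

$$\operatorname{Cov}(L_i,F_i\mid\theta)=\tfrac1W\textstyle\sum_ja_j^2\Phi(\eta g_ib_j)=\frac12+O(D).$$

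Evaluating the Gaussian expectations yields

$$p_i=n_{s_i^2}(y_i'-m_i)+O(D),$$

$$\mathrm E[L_i\,n_{\sigma_i^2}(y_i'-F_i)\mid\theta]=\frac{y_i'-m_i}{2s_i^2}\,n_{s_i^2}(y_i'-m_i)+O(D).$$

On $\mathcal G$, the density $n_{s_i^2}(y_i'-m_i)$ is bounded below and $D$ is small. Taking logarithms in the first estimate and using (3) and (4) gives the first claim. By conditional independence, $\mathrm E[L_i\mid\theta,Y=y]$ is the second quantity divided by the first. This gives the second claim. □

### APPENDIX A.2 TWO COMPETING PHASES

For an event $E$ define $\mathsf w(E)=\int_{E\cap\mathcal G}e^\ell d\gamma$. By Lemma 3,

$$\Pi_\tau(E)\le e^{-N}+\mathsf w(E)/\mathsf w(\mathcal G).\tag{8}$$

**Lemma 5.** *There is $c_2>0$ such that, for $\Lambda^2\le u\le u'$,*

$$\mathsf w(S\le u')\le e^{\tau u'+C\Lambda^2},\qquad\mathsf w(u\le S\le u')\le e^{\tau u'+C\Lambda^2-c_2\Lambda\sqrt u}.$$

*When $\tau=0$, we may let $u'\to\infty$.*

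*Proof.* Let $d(a,b)=\min(r^2,\Lambda r)\,\mathbf 1\{r>\sqrt\Lambda\}$ and $H=\sum_jd(a_j,b_j)$. For $\chi\in\mathcal X$, consider the single-unit integral

$$I_\chi=\int_{r\le C_0\sqrt N}\exp\big(a\Gamma(b)+C_1N\chi+c_1d\big)\,\gamma(da,db).$$

By (6) and (7), the region $r\le\sqrt\Lambda$ contributes at most $e^{1/W}e^{CN^2/W^2}\le e^{C\Lambda^2/W}$.

In the region $\sqrt\Lambda<r\le C_0\sqrt N$ we have

$$C_1N|\chi|\le2C_1Nr^2/W\le2C_1C_0\sqrt{N/W}\,d\le c_1d.$$

By (5), this region contributes at most

$$\int_{\sqrt\Lambda}^\infty e^{-c_1\min(r^2,\Lambda r)}\,r\,dr\le Ce^{-c\Lambda}\le1/W.$$

Thus $I_\chi\le e^{C\Lambda^2/W}$. Bounding the maximum over $\mathcal X$ by a sum gives

$$\int_{\mathcal G}e^{S+C_1ND+c_1H}d\gamma\le\sum_{\chi\in\mathcal X}I_\chi^W\le e^{C\Lambda^2}.\tag{9}$$

On $\mathcal G\cap\{S\le u'\}$, Lemma 4 gives $\ell\le\tau u'+S+C_1ND$. With (9), this proves the first bound.

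For the second, note that $r^2\le d+d^2/\Lambda^2$ whenever $r>\sqrt\Lambda$. Together with (5) and (6), this gives $S\le1+H+H^2/\Lambda^2$. So $S\ge u\ge\Lambda^2$ forces $H\ge\Lambda\sqrt u/3$, and (9) applies again. □

Introduce the scales

$$t=N(N/W)^{1/3},\qquad\Delta=N(N/W)^{2/3}.$$

They satisfy $\Lambda\sqrt t=t^2/N=\Delta$ and $\Lambda^2=(N/W)^{1/3}\Delta$.

**Lemma 6.** *For $0\le u\le3t$,*

$$\mathsf w(\mathcal G)\ge\exp\big(\tau u-C(\Lambda^2+\Lambda\sqrt u+u^2/N)\big).$$

*Proof.* Let $E_0$ be the event that the units $j\ge2$ satisfy three conditions:

1. $r_j\le\sqrt\Lambda$ for each of them;
2. $N\sum_{j\ge2}\chi(a_j,b_j)\le C\Lambda^2$ for every $\chi\in\mathcal X$;
3. their total contribution to each $m_i$ is at most $N^{-1/2}$ in absolute value.

The first fails with probability at most $We^{-\Lambda/2}$. For a suitable $C$, the second fails with probability at most $e^{-\Lambda^2}$, by (7) with $q=N$.

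Now condition on values $|b_j|\le\sqrt\Lambda$. The contributions to the $2k+1$ levels form a centered Gaussian vector with bounded covariance. The third condition therefore has conditional probability at least $cN^{-k-1/2}$. Since $\Lambda\ge N^{\varepsilon/2}/2$, we obtain

$$\gamma(E_0)\ge cN^{-k-1/2}\ge e^{-\Lambda^2}.$$

On $E_0$, let $(a_1,b_1)$ range over the unit square $[\sqrt u,\sqrt u+1]^2$. Using $\psi(s)\le1+|s|$, $W^{-1/2}=\Lambda/N$ and $u\le N$, we get

$$|m_i|\le N^{-1/2}+C(\Lambda^2+u)/N,\qquad ND\le C\Lambda^2.$$

For large $C_\star$ these configurations lie in $\mathcal G$. They also satisfy $\sum_im_i^2\le C(\Lambda^2+u^2/N)$.

By (6), $S\ge a_1\Gamma(b_1)-1$. Since $b_1-\Gamma(b_1)\le C\Lambda$ and $|a_1-b_1|\le1$,

$$(1+\tau)a_1\Gamma(b_1)-\tfrac12r_1^2\ge\tau u-C\Lambda(\sqrt u+1).$$

Insert these estimates in Lemma 4 and integrate over the square and $E_0$. □

### APPENDIX A.3 FROM TWO PHASES TO A LARGE VARIANCE

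*Proof of Proposition 1.* We first choose $\tau$ so that both phases have substantial mass. Equation (8), Lemma 5 and Lemma 6 with $u=3t$ give a constant $C_2$ such that

$$\Pi_\tau(S\le2t)\le e^{-N}+e^{-\tau t+C_2\Delta}.$$

Let $\tau_1=(C_2+1)\Delta/t$, which is at most $1$ for large $C_\star$. Since $\Delta\ge cN^{1/3}$,

$$\Pi_{\tau_1}(S\le2t)\le1/20.\tag{10}$$

Choose a constant $\delta\in(0,1)$ with $2\delta(C_2+1)\le c_2\sqrt\delta/2$. For large $C_\star$ we have $\delta t\ge\Lambda^2$, and $\Lambda^2/\Delta$ is as small as we wish. Use Lemma 5 with $u=\delta t$ and Lemma 6 with $u=0$. For all $\tau\in[0,\tau_1]$,

$$\Pi_\tau(\delta t\le S\le2\delta t)\le e^{-N}+e^{C\Lambda^2-c_2\sqrt\delta\,\Delta/2}\le1/20.\tag{11}$$

In the same way, $\Pi_0(S\ge\delta t)\le1/20$.

Let $R:\mathbb R\to[0,1]$ be continuous, equal to $0$ below $\delta t$ and to $1$ above $2\delta t$. By dominated convergence, $\mathrm E_{\Pi_\tau}R(S)$ is continuous in $\tau$. It is at most $1/20$ at $\tau=0$, and by (10) at least $19/20$ at $\tau_1$. Fix a $\tau$ at which it equals $1/2$. By (11) and Lemma 3, each of the events

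$$\mathcal G\cap\{S<\delta t\},\qquad\mathcal G\cap\{S>2\delta t\}\tag{12}$$

has posterior probability at least $2/5$.

We now choose the test point. Let $Q=(\sum_is_i^4)^{1/2}\asymp\sqrt N$ and define the unit vector $x_\circ=Q^{-1}\sum_iy_is_i^2e_i$. Since $u_+-(-u)_+=u$,

$$L:=\frac{f(x_\circ)-f(-x_\circ)}{\sqrt2}=\frac1Q\sum_iy_is_i^2L_i.$$

On $\mathcal G$ we have $\sqrt ND\le C_0\Lambda$. Lemma 4 and (4) therefore give

$$\mathrm E[L\mid\theta,Y=y]=\frac{\sum_iy_iy_i'}{2Q}-\frac{1+\tau}{2\kappa Q}\,S+O(\Lambda).$$

The first term does not depend on $\theta$. On the two events in (12), the values of this conditional mean are separated by at least

$$c\,\delta t/\sqrt N-C\Lambda=c\,\delta\sqrt\Delta-C\Lambda\ge c\sqrt\Delta.$$

The law of total variance gives $\operatorname{Var}(L\mid Y=y)\ge c\Delta$. Finally,

$$\operatorname{Var}(L\mid Y=y)\le\sigma_{Xy}^2(x_\circ)+\sigma_{Xy}^2(-x_\circ),$$

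so one of $\pm x_\circ$ serves as $x_\star$. □

*Proof of Corollary 1.* Let $V$ be one squared error, with or without noise at the test point. Since $\mathrm Ef(x_\star)^4\le18$, we have $\mathrm EV^2\le C(1+U)^4$. Both $\mathrm E\hat\sigma_\mu^2$ and $\mathrm E\hat v_\sigma$ are at most $(\mathrm EV^2)^{1/2}$. Now apply Proposition 1. □

## APPENDIX B PROOFS RELATING TO THE UPPER BOUNDS

The case $x_\star=0$ is trivial, so by homogeneity we take $\|x_\star\|=1$. Auxiliary symbols in this appendix are unrelated to those of Appendix A.

*Proof of Proposition 2.* The likelihood $\exp(-\|y-f(X)\|^2/2\sigma_A^2)$ is at most $1$. By Jensen's inequality its prior mean is at least $e^{-N/\sigma_A^2}$. So the posterior is at most $e^{CN}$ times the prior. For $q=\sqrt N/2$,

$$\mathrm Ee^{\pm qf(x_\star)}\le\big(\mathrm Ee^{q^2Z^2/W}\big)^W\le e^{2q^2}.$$

Hence $\mathrm P(|f(x_\star)|>u\mid Y=y)\le\min(1,e^{CN-u\sqrt N/2})$. Integrating against $2u\,du$ proves the claim. □

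### APPENDIX B.1 CONDITIONING ON THE HIDDEN LAYER

Let $\phi_i(w)=\sqrt2(w\cdot x_i)_+$, and define $\phi_\star$ in the same way. Put $\phi=(\phi_1,\dots,\phi_N)^\top$ and $\bar\phi=\max(\phi_\star,\phi_1,\dots,\phi_N)$. For a probability measure $\rho$ on weights, define

$$A_\rho=\mathrm E_\rho\phi\phi^\top+\sigma_A^2I,\qquad s_\rho^2=\min_{u\in\mathbb R^N}\big\{\mathrm E_\rho(\phi_\star-u^\top\phi)^2+\sigma_A^2\|u\|^2\big\}.\tag{13}$$

The minimizer is $u_\rho=A_\rho^{-1}\mathrm E_\rho[\phi_\star\phi]$, and we write $r_\rho=\phi_\star-u_\rho^\top\phi$. In particular, $s_\gamma^2=\sigma_X^2(x_\star)$.

Let $\hat\rho$ be the empirical measure of $w_1,\dots,w_W$. Given these weights, $f$ is a GP. Conditioning also on $Y=y$ gives

$$f(x_\star)\sim\mathcal N(u_{\hat\rho}^\top y,\ s_{\hat\rho}^2).\tag{14}$$

For a reference measure $\rho$, put

$$T=\mathrm E_{\hat\rho}r_\rho^2+\sigma_A^2\|u_\rho\|^2,\qquad P=\mathrm E_{\hat\rho}[r_\rho\phi]-\sigma_A^2u_\rho.$$

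Completing the square in (13) gives

$$u_{\hat\rho}-u_\rho=A_{\hat\rho}^{-1}P,\qquad s_{\hat\rho}^2=T-P^\top A_{\hat\rho}^{-1}P.\tag{15}$$

Call $\rho$ *regular* if $d\rho/d\gamma\ge1/2$ and $\mathrm E_\gamma(d\rho/d\gamma)^2\le2$. By Cauchy–Schwarz, each feature then exceeds $s>0$ with $\rho$-probability at most $\sqrt2e^{-s^2/8}$. So the features have bounded moments of each fixed order. A union bound also gives $\mathrm E_\rho[\bar\phi^4\mathbf 1\{\bar\phi^2>C\log N\}]\le N^{-2}$. Consequently, for any function $G$ and constant $U$,

$$|G|\le U\bar\phi\quad\Longrightarrow\quad\mathrm E_\rho[G^2\bar\phi^2]\le C\log N\;\mathrm E_\rho G^2+U^2N^{-2}.\tag{16}$$

**Lemma 7.** *Let $\rho$ be regular and let the $w_j$ be drawn independently from $\rho$. Then $|r_\rho|\le C\sqrt Ns_\rho\bar\phi$, and*

$$\mathrm ET=s_\rho^2,\qquad\operatorname{Var}T\le C\frac{N^2}Ws_\rho^4,\qquad\mathrm E\|P\|^2\le C\frac{N\log N}Ws_\rho^2.$$

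*If $W\ge N^2$, the last bound also holds for $(\mathrm E\|P\|^4)^{1/2}$.*

*Proof.* By (13), $\|r_\rho\|_{L^2(\rho)}\le s_\rho$ and $\|u_\rho\|\le s_\rho/\sigma_A$. Therefore

$$2^{-1/2}\le\|\phi_\star\|_{L^2(\rho)}\le s_\rho+C\sqrt N\|u_\rho\|\le C\sqrt Ns_\rho.$$

It follows that $1+\|u_\rho\|_1\le C\sqrt Ns_\rho$. This gives the pointwise bound on $r_\rho$, and also $\|r_\rho\|_{L^8(\rho)}\le C\sqrt Ns_\rho$. The statements about $T$ follow.

The vector $P$ is an average of $W$ independent centered copies of $r_\rho\phi$. Since $\|\phi\|^2\le N\bar\phi^2$, we have $\mathrm E\|P\|^2\le\frac NW\mathrm E_\rho[r_\rho^2\bar\phi^2]$, and (16) applies. Finally,

$$\mathrm E\|P\|^4\le3(\mathrm E\|P\|^2)^2+CW^{-3}\mathrm E_\rho[r_\rho^4\|\phi\|^4].$$

By Cauchy–Schwarz the last term is at most $Cs_\rho^4N^4/W^3$. For $W\ge N^2$ this is at most $Cs_\rho^4N^2/W^2$. □

*Proof of Lemma 1.* The conditional mean minimizes squared error, and further conditioning lowers the expected variance. Hence $\tilde\sigma_\mu^2\ge\mathrm E\sigma_{XY}^2\ge\mathrm Es_{\hat\rho}^2$. Take $\rho=\gamma$ in (15), use $A_{\hat\rho}\succeq\sigma_A^2I$, and apply Lemma 7. □

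### APPENDIX B.2 A PRODUCT APPROXIMATION TO THE POSTERIOR

*Proof of Proposition 3.* Put $\xi=N^2\log N/W$, which we may assume is below a small constant.

**Step 1: a self-consistent law for one unit.** For $\|\alpha\|\le\sqrt N/\sigma_A^2$, let $G=\alpha^\top\phi$ and $\rho_\alpha\propto e^{G^2/2W}\gamma$. We have $|G|\le CN\bar\phi$ and

$$\frac{G^2}W\le C\,\frac{N^2}W\cdot\frac1N\sum_i\phi_i^2.$$

By convexity, $\mathrm E_\gamma e^{G^2/W}\le1+C\xi$. So the normalizing constant of $\rho_\alpha$ lies in $[1,1+C\xi]$, and $\rho_\alpha$ is regular.

The map $\alpha\mapsto A_{\rho_\alpha}^{-1}y$ sends the ball to itself and is continuous by dominated convergence. Brouwer's theorem gives a fixed point. Fix it and write $\rho=\rho_\alpha$. Then

$$A_\rho\alpha=y,\qquad\mathrm E_\rho G^2\le\alpha^\top y\le CN.\tag{17}$$

**Step 2: this law barely changes the variance.** Since $d\rho/d\gamma\ge1-C\xi$, formula (13) gives $s_\rho^2\ge(1-C\xi)s_\gamma^2$.

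In the other direction, $e^s\le1+se^s$ gives $\frac{d\rho}{d\gamma}\le1+\frac{G^2}{2W}\frac{d\rho}{d\gamma}$. Using (16) and the pointwise bound on $r_\gamma$,

$$\mathrm E_\rho r_\gamma^2\le\mathrm E_\gamma r_\gamma^2+C\frac{N^2}W\mathrm E_\rho[r_\gamma^2\bar\phi^2]\le\mathrm E_\gamma r_\gamma^2+C\xi\,(\mathrm E_\rho r_\gamma^2+s_\gamma^2).$$

Rearrange, and use $u_\gamma$ as a candidate in (13). Together the two directions give

$$|s_\rho^2-s_\gamma^2|\le C\xi s_\gamma^2.\tag{18}$$

**Step 3: the posterior is close to $\rho^{\otimes W}$.** From now on, $\mathrm E$ and $\operatorname{Var}$ without subscripts refer to $\rho^{\otimes W}$. Write $\hat A=A_{\hat\rho}$. The posterior of the hidden weights is proportional to

$$(\det\hat A)^{-1/2}\exp\big(-\tfrac12y^\top\hat A^{-1}y\big)\,\gamma^{\otimes W}.$$

Define

$$R=\tfrac12(y-\hat A\alpha)^\top\hat A^{-1}(y-\hat A\alpha)\ge0,\qquad V=\log\det\hat A-\mathrm E\log\det\hat A.$$

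Expanding $R$ shows that

$$-\tfrac12y^\top\hat A^{-1}y=-R+\frac1{2W}\sum_jG(w_j)^2+\tfrac12\sigma_A^2\|\alpha\|^2-\alpha^\top y.$$

The posterior therefore has density $J=e^{-R-V/2}/\mathrm Ee^{-R-V/2}$ with respect to $\rho^{\otimes W}$.

By (17), $\hat A\alpha-y$ is an average of independent centered copies of $G\phi$. Equations (16) and (17) give

$$\mathrm ER\le C\frac NW\mathrm E_\rho[G^2\bar\phi^2]\le C\xi.$$

To control $V$, let

$$U_j=\log\det\hat A-\log\det\big(\hat A-\phi(w_j)\phi(w_j)^\top/W\big).$$

The matrix determinant lemma gives $0\le U_j\le\|\phi(w_j)\|^2/(\sigma_A^2W)$. Let $\mathrm E_j$ denote conditioning on $w_1,\dots,w_j$, and put $V_j=\mathrm E_jU_j\ge0$. The second determinant does not involve $w_j$, so the martingale decomposition of $V$ is $\sum_j(V_j-\mathrm E_{j-1}V_j)$. Since $e^{-s}\le1-s+s^2/2$ for $s\ge0$,

$$\mathrm E_{j-1}e^{-(V_j-\mathrm E_{j-1}V_j)}\le\exp\big(\tfrac12\mathrm E_{j-1}V_j^2\big)\le e^{CN^2/W^2}.$$

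Thus $\mathrm Ee^{-V}\le e^{C\xi}$. By Jensen's inequality, the denominator of $J$ is at least $e^{-\mathrm ER}$. Hence $J\le e^{C\xi}e^{-V/2}$, and

$$\mathrm EJ=1,\qquad\mathrm EJ^2\le1+C\xi.\tag{19}$$

**Step 4: conclusion.** By (14), $\sigma_{Xy}^2(x_\star)$ equals $\mathrm E[Js_{\hat\rho}^2]$ plus the posterior variance of $u_{\hat\rho}^\top y$. By (15),

$$|s_{\hat\rho}^2-T|\le C\|P\|^2,\qquad\big((u_{\hat\rho}-u_\rho)^\top y\big)^2\le CN\|P\|^2.$$

Cauchy–Schwarz, Lemma 7 and (19) now give

$$\big|\sigma_{Xy}^2(x_\star)-s_\rho^2\big|\le\sqrt{\operatorname{Var}J\,\operatorname{Var}T}+CN\sqrt{\mathrm EJ^2\,\mathrm E\|P\|^4}\le C\xi s_\rho^2.$$

Combining this with (18) proves the proposition. □
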